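# A Sharp Mismatch Penalty for Quickest Change Detection with Monotone Scalar Recursions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of the delay caused by a mismatched post-change model can be removed by redesigning the detector's recursion. The samples are independent, identically distributed on each side of the change, and the pre-change distribution is known. At average run length (ARL) $\gamma$, the mismatched CUSUM and Shiryaev-Roberts procedures have delay asymptotically at most $\log\gamma/(D_{10}-\tilde D_{11})$ when the denominator is positive. Here $D_{10}$ and $\tilde D_{11}$ are the Kullback-Leibler divergences of the true post-change distribution from the pre-change distribution and from the model.

We prove a converse for every detector that updates one real state by a time-invariant map, nondecreasing in the state, and stops at an upper threshold. Suppose its ARL is at least $h^2e^h$, where $h>1$. Then for each $v>0$ there is a single model such that $D_{10}-\tilde D_{11}\ge\Psi(v)-2/h$ for every post-change distribution with finite $D_{10}$ and worst-case conditional delay at most $(h-1)/v$. The function $\Psi$ is given by a two-variable formula and cannot be increased at any $v$. It equals $v-\log v+o(1)$ for large $v$, and it vanishes exactly when $v\le v_*\approx0.4125$.

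In particular, if the pre-change distribution is a mixture of the possible post-change distributions, every such detector has worst-case delay at least $(1-o(1))\log\gamma/v_*$, however large $D_{10}$ is. This constant is the best possible.

## I. Introduction

A quickest change detector watches a data stream and raises an alarm soon after the distribution of the data changes, while keeping false alarms rare. Many standard detectors store a single number. Examples are the cumulative sum (CUSUM) procedure [1], the Shiryaev-Roberts (SR) procedure [2], [3], and the one-sided exponentially weighted moving average (EWMA) chart. In each of them, a larger stored value leads to a next value that is at least as large. When both distributions are known, this simplicity costs nothing to first order: CUSUM and SR attain the optimal delay $\log\gamma/D_{10}$ at average run length (ARL) $\gamma$ [4], [5].

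The post-change distribution is often unknown. Wu and Yang [6] analyzed CUSUM and SR with an incorrect post-change model. They showed that the ARL guarantee survives, and that $D_{10}$ is replaced by $D_{10}-\tilde D_{11}$ in the delay bound. Robust choices of the model are studied in [7], [8], and Cooper and Meyn [9] optimize the CUSUM increment over a function class. In these analyses of mismatch, the form of the recursion is fixed. For parametric families, generalized likelihood ratio and window-limited procedures remove the first-order penalty [10], [11], but they store more than one number.

More general scalar recursions have been studied for other purposes. Examples are the comparison of particular charts [12] and the limiting law of the false alarm time of monotone Markov statistics [13]. We know of no earlier bound that says how far an arbitrary monotone recursion can improve on $D_{10}-\tilde D_{11}$.

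In this paper we find the sharp bound for independent and identically distributed (i.i.d.) samples and time-invariant monotone scalar recursions with one upper threshold. Call $\log\gamma$ divided by the delay the *rate* of a detector. For a family of post-change distributions, let $R$ be the largest value of $D_{10}-\tilde D_{11}$ that one model can guarantee over the family. The results are as follows.

- Every such recursion implies a post-change model, whose mismatch limits its rate (Theorem 1). The bound is non-asymptotic and needs no moment condition beyond $D_{10}<\infty$.
- As $\gamma\to\infty$, the rate guaranteed over the family is at most $R+\log R+o(1)$ for large $R$, and at most $v_*\approx0.4125$ when $R=0$ (Corollary 1).
- Under the ARL constraint, the tradeoff is sharp at every rate, for suitable families (Theorems 2 and 3). So a monotone recursion can beat the rate $D_{10}-\tilde D_{11}$ of every fixed model, but only by these amounts.

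Several ingredients are borrowed. The implied model is an average of Doob transforms. Rounding the states of a monotone machine by their acceptance probabilities is a device from monotone branching programs [14]. Concave majorants are standard in gambling theory [15], and the extremal detectors resemble Brownian ratchets [16].

## II. Problem Formulation

Logarithms are natural. We write $E_f$ for expectation over one sample with density $f$, $D(\cdot\|\cdot)$ for Kullback-Leibler divergence, and $\mathrm{kl}(q\|q_0)$ for its Bernoulli version. We use the Donsker-Varadhan inequality
$$\log E_Q\,e^{g}\ \ge\ E_P\,g-D(P\|Q).\tag{1}$$

### A. System Model

The samples $x_1,x_2,\dots$ are independent and take values in a measurable space. Under $\mathbf P_k$, the sample $x_n$ has the known density $f_0$ for $n<k$ and the unknown density $f_1$ for $n\ge k$. Under $\mathbf P_\infty$ there is no change. Throughout, $D_{10}=D(f_1\|f_0)<\infty$.

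For a stopping time $\tau$, define
$$\mathrm{ARL}=\mathbb E_\infty\tau,\qquad \mathrm{CADD}(f_1)=\sup_k\mathbb E_k[\tau-k+1\mid\tau\ge k],$$
where the supremum is over $k$ with $\mathbf P_\infty(\tau\ge k)>0$. Lower bounds on CADD also hold for Lorden's larger delay measure [4].

We also consider a random change point $\theta$ with geometric prior $\mathbf P(\theta=k)=p_0(1-p_0)^{k-1}$, where $0<p_0<1$. The probability of false alarm is $\mathrm{PFA}=\mathbf P(\tau<\theta)$, and the average delay is $\mathrm{ADD}(f_1)=\mathbb E[\tau-\theta\mid\tau\ge\theta]$.

### B. Detection Procedures

A *monotone recursion* is a procedure
$$W_n=F(W_{n-1},x_n),\qquad W_0=w_0<b,\qquad\tau=\inf\{n\ge1:W_n\ge b\}.$$
The state lies in a real interval, and $F$ is measurable and nondecreasing in its first argument. No continuity is assumed. The map $F$, the initial state and the threshold may all depend on the false alarm constraint.

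The map may also use i.i.d. random seeds that are independent of the data. In the converse we regard each seed as part of its sample.

The class contains CUSUM, with $F=\max(1,w)\lambda(x)$, and SR, with $F=(1+w)\lambda(x)$, for any $\lambda\ge0$. It also contains their head-start versions and the one-sided Shewhart and EWMA charts.

### C. Mismatched Models

A *model* is a density $\tilde f_1$ for one sample. With $\tilde D_{11}=D(f_1\|\tilde f_1)$,
$$D_{10}-\tilde D_{11}=E_{f_1}\log(\tilde f_1/f_0).$$
Consider CUSUM or SR with $\lambda=\tilde f_1/f_0$ and threshold $\gamma$. The i.i.d. case of [6, Lemmas 2 and 5] states that $\mathrm{ARL}\ge\gamma$ and, if $D_{10}>\tilde D_{11}$,
$$\mathrm{CADD}(f_1)\le(1+o(1))\frac{\log\gamma}{D_{10}-\tilde D_{11}}\qquad(\gamma\to\infty).\tag{2}$$

For a family $\mathcal F$ of post-change densities, put
$$R(\mathcal F)=\sup_{\tilde f_1}\inf_{f_1\in\mathcal F}(D_{10}-\tilde D_{11}).$$
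For every mixture $\bar f$ of members of $\mathcal F$,
$$0\le R(\mathcal F)\le D(\bar f\|f_0).\tag{3}$$
The lower bound follows from $\tilde f_1=f_0$. The upper bound follows from (1) with $P=\bar f$, $Q=f_0$ and $g=\log(\tilde f_1/f_0)$.

Call $v>0$ *achievable* if, for arbitrarily large $\gamma$, some monotone recursion satisfies
$$\mathrm{ARL}\ge\gamma,\qquad\sup_{f_1\in\mathcal F}\mathrm{CADD}(f_1)\le\frac{\log\gamma}{v}.$$
Let $v(\mathcal F)$ be the supremum of the achievable rates, or zero if there are none. For finite families, (2) gives $v(\mathcal F)\ge R(\mathcal F)$. Our question is how much larger $v(\mathcal F)$ can be.

### D. The Tradeoff Function

Let $a_K=(1-e^{-K})/K$. For $K\ge v>0$ and $0\le s\le1$, define
$$\psi_K(s,v)=\frac vK\log(1-s+sa_Ke^K)+\Big(1-\frac vK\Big)\log(1-s+sa_K),$$
$$\psi(s,v)=\inf_{K\ge v}\psi_K(s,v),\qquad\Psi(v)=\max_{0\le s\le1}\psi(s,v).\tag{4}$$
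The maximum exists because $\psi$ is upper semicontinuous in $s$. For $0<s<1$,
$$\lim_{K\to\infty}\psi_K(s,v)=v+\log(1-s).\tag{5}$$
Finally, let
$$v_*=\max_{K>0}\chi(K),\qquad\chi(K)=\frac{K(K-1+e^{-K})}{e^K-2+e^{-K}}.$$
Since $\chi$ tends to zero at $0$ and at $\infty$, it has a maximizer $K_\circ$.

**Lemma 1.**

(a) $\Psi(v)=0$ for $v\le v_*$, and $\Psi(v)>0$ for $v>v_*$.

(b) $\psi(1/2,v)\ge v-\log(2+2v)$.

(c) For $v>e$,
$$\log(1-e/v)\le\Psi(v)-\log\frac{e^v-1}{v}\le0.$$

*Proof.* Write $q=v/K$.

(a) The function $\psi_K$ is concave in $s$ and vanishes at $s=0$. Its derivative there is $a_K(1+q(e^K-1))-1$, which is positive exactly when $v>\chi(K)$. Since $a_Ke^K>1$, we have $\chi(K)<K$. So if $v\le v_*$, then $K_\circ$ is admissible in (4) and $\psi_{K_\circ}(s,v)\le0$ for all $s$.

If $v>v_*$, extend $\psi_K$ to $K=\infty$ by (5). The open sets $\{K:\psi_K(s,v)>0\}$ grow as $s\downarrow0$ and cover the compact interval $[v,\infty]$. One of them is therefore the whole interval, and for that $s$ we have $\psi(s,v)>0$.

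(b) Since $1+a_Ke^K\ge e^K/(1+K)$,
$$\psi_K(1/2,v)\ge v-q\log(1+K)-\log2.$$
Concavity gives $q\log(1+K)\le\log(1+v)$.

(c) For the upper bound take $K=v$. For the lower bound take $s=1-e/v$. Then
$$\begin{aligned}\psi_K(s,v)&\ge q\log(sa_Ke^K)+(1-q)\log(e/v)\\&=v-\log v+(q\log q+1-q)+q\log\big(s(1-e^{-K})\big)\\&\ge v-\log v+\log\big(s(1-e^{-v})\big).\qquad\blacksquare\end{aligned}$$

## III. The Model Implied by ARL and PFA Constraints

In this section we extract a post-change model from a monotone recursion, using only its pre-change behavior.

Fix $h>1$. Let $\tau_w$ be the stopping time of the recursion started at $w$, with $\tau_w=0$ for $w\ge b$. For a discount factor $\zeta\in(0,1)$, put
$$u(w)=\mathbb E_\infty\zeta^{\tau_w},\qquad m(w)=\mathbb E_1\tau_w.$$
The function $u$ is nondecreasing and does not depend on $f_1$. For $w<b$,
$$E_{f_0}u(F(w,x))=u(w)/\zeta,\qquad E_{f_1}m(F(w,x))=m(w)-1.\tag{6}$$

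### A. ARL

**Lemma 2.** Let $\mathrm{ARL}\ge h^2e^h$ and $\zeta=h/(h+1)$. For every $f_1$ there is a state $w^*$ such that, with $T=\mathrm{CADD}(f_1)$,
$$u(w^*)\le e^{-h},\qquad m(w^*)\le\frac h{h-1}\,T.\tag{7}$$

*Proof.* By the Markov property,
$$\sum_{k\ge1}\mathbb E_\infty[u(W_{k-1});\tau\ge k]=\sum_{k\ge1}\mathbb E_\infty[\zeta^{\tau-k+1};\tau\ge k]\le\frac\zeta{1-\zeta}=h.$$
Also $\sum_k\mathbf P_\infty(\tau\ge k)\ge h^2e^h$. Hence some $k$ satisfies $\mathbb E_\infty[u(W_{k-1})\mid\tau\ge k]\le e^{-h}/h$.

The law of $W_{k-1}$ given $\tau\ge k$ is the same under $\mathbf P_\infty$ and $\mathbf P_k$. Under this law, $m$ has mean at most $T$. By Markov's inequality, the set $\{u\le e^{-h}\}$ has probability at least $1-1/h$. Some state in this set therefore satisfies (7). ∎

### B. PFA

**Lemma 3.** Let $\zeta=1-p_0$, and suppose that
$$\mathrm{PFA}\le\alpha\le\frac1e,\qquad\frac{\alpha|\log\alpha|}{1-\alpha}\le\frac{e^{-h}}h.$$
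For every $f_1$, some state satisfies (7) with $T=\mathrm{ADD}(f_1)+1$.

*Proof.* Let $X=\zeta^\tau$, so that $\mathbb E_\infty X=\mathrm{PFA}$. The Markov property, the bound $p_0\le|\log\zeta|$ and Jensen's inequality give
$$\mathbb E[u(W_{\theta-1});\tau\ge\theta]=p_0\mathbb E_\infty[\tau\zeta^\tau;\tau<\infty]\le\mathbb E_\infty[X\log(1/X)]\le\alpha|\log\alpha|.$$
Under the law of $W_{\theta-1}$ given $\tau\ge\theta$, the mean of $u$ is thus at most $e^{-h}/h$, and the mean of $m$ is $T$. Conclude as in Lemma 2. ∎

### C. The Implied Model

Assume the hypotheses of Lemma 2 or Lemma 3. For an integer $J$, let $\eta=h/J$ and $y_j=e^{-h+j\eta}$ for $0\le j\le J$. Let $\hat u(w)$ be the smallest $y_j$ that is at least $u(w)$.

For $j<J$, define
$$I_j=\{w:u(w)\le y_j\},\qquad G_j(x)=\sup_{w\in I_j}\hat u(F(w,x)).$$
The sets $I_j$ are nonempty, nested and contained in $\{w<b\}$. So $G_j$ is nondecreasing in $j$, with values in $[y_0,1]$. Put
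$$\bar\lambda(x)=\frac1h\sum_{j=0}^{J-1}G_j(x)\Big(\frac1{y_j}-\frac1{y_{j+1}}\Big).\tag{8}$$
This is an average, over all levels of $\log u$, of the factor by which the sample $x$ multiplies $u$.

**Lemma 4.** If $J$ is large enough, then $E_{f_0}\bar\lambda\le e^{1/h}/\zeta$.

*Proof.* Choose a nondecreasing sequence $(w_n)$ in $I_j$ such that every element of $I_j$ is at most some $w_n$. Both $F$ and $\hat u$ are monotone, so $\hat u(F(w_n,x))\uparrow G_j(x)$ for every $x$. In particular, $G_j$ is measurable.

Since $\hat u\le e^\eta u+y_0$, monotone convergence and (6) give $E_{f_0}G_j\le e^\eta y_j/\zeta+y_0$. Therefore
$$E_{f_0}\bar\lambda\le\frac{e^\eta-1}{\eta\zeta}+\frac1h.$$
As $J\to\infty$, the right side tends to $1/\zeta+1/h<e^{1/h}/\zeta$. ∎

Fix such a $J$. The *implied model* with weight $s\in[0,1]$ is
$$\tilde f_1=\frac{(1-s+s\bar\lambda)f_0}{1-s+sE_{f_0}\bar\lambda}.\tag{9}$$
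It does not depend on $f_1$. By Lemma 4, every $f_1$ satisfies
$$D_{10}-\tilde D_{11}\ge E_{f_1}\log(1-s+s\bar\lambda)-\frac1h-|\log\zeta|.\tag{10}$$

If the recursion uses seeds, we finally integrate them out of (9). This leaves $D_{10}$ unchanged and cannot increase $\tilde D_{11}$, so (10) still holds.

## IV. Detection Delay of Monotone Recursions

We now bound the expectation in (10) in terms of the delay, and then show that the bound is sharp.

### A. Lower Bound

The proof divides the range of $\log u$ into cells and bounds the contribution of each cell to (8). That contribution will be described, for a constant $\beta>0$, by
$$C(K,\sigma)=(1-e^{-K})\Big(1+\beta\,\frac{e^K-1}{e^\sigma-1}\Big),\qquad K,\sigma>0.$$
The next two lemmas give a linear lower bound on $C$.

**Lemma 5.** Let $L(K,\sigma)=C(K,\sigma)-c_1K+c_2\sigma$ with $c_2>0$. If $L$ and its gradient vanish at some $(K^*,\sigma^*)\in(0,\infty)^2$, then $L\ge0$ on $(0,\infty)^2$.

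*Proof.* Put $S=\sinh(K/2)$ and $r=\sqrt{\beta/c_2}$. Then
$$\partial_\sigma L=c_2-\beta S^2/\sinh^2(\sigma/2).$$
For fixed $K$, the unique minimizer $\sigma=\sigma(K)$ solves $\sinh(\sigma/2)=rS$, and the minimum is
$$H(K)=1-e^{-K}-c_1K+c_2(\sigma+1-e^{-\sigma}).$$
We have $H(0+)=H(K^*)=H'(K^*)=0$.

Let $V=\sqrt{1+r^2S^2}$, so that $\sigma'=r\cosh(K/2)/V$. Differentiation gives
$$H'(K)=e^{-K}-c_1+2c_2r\cosh(K/2)\,e^{-\sigma/2},$$
$$e^KH''(K)=-1+2c_2r\,\frac{e^K}{e^\sigma+1}\,U(S),\qquad U(S)=SV-r(1+S^2).$$
Here $U(0)=-r$ and $U'(S)=(V-rS)^2/V>0$.

If $r\ge1$, then $U\le0$, because $SV\le rS^2+1/(2r)$. If $r<1$, then $\sigma'<1$, so $e^K/(e^\sigma+1)$ is increasing. In both cases there is $K_1\in(0,\infty]$ such that $H''<0$ on $(0,K_1)$ and $H''\ge0$ on $[K_1,\infty)$.

If $K^*\le K_1$, strict concavity and $H(K^*)=H'(K^*)=0$ would force $H(0+)<0$. Hence $K^*>K_1$, and convexity gives $H\ge0$ on $[K_1,\infty)$. On $(0,K_1]$, the function $H$ is concave with nonnegative endpoint values, so it is nonnegative there too. ∎

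**Lemma 6.** Let $0<d<v$. There are $K^*>v$, $q_0^*\in(0,1)$, $\kappa>d$ and $c_2>0$ with $\mathrm{kl}(v/K^*\|q_0^*)=d$ such that the following holds. With
$$\beta=e^{\kappa-d}-1,\qquad c^*=a_{K^*}\big(1+q_0^*(e^{K^*}-1)\big),$$
we have
$$C(K,\sigma)\ge c^*K+c_2(\kappa K/v-\sigma)\qquad\text{for all }K,\sigma>0.\tag{11}$$

*Proof.* For $K>v$, put $q=v/K$ and let $q_0\in(0,q)$ solve $\mathrm{kl}(q\|q_0)=d$. By the implicit function theorem, $q_0$ is smooth in $K$. Let
$$c(K)=a_K\big(1+q_0(e^K-1)\big).$$

We first show that $c$ has an interior minimum. From $d\ge q\log(q/q_0)-q$ we get $q_0\ge(v/K)e^{-1-dK/v}$. Since $d<v$, it follows that $c(K)\to\infty$ as $K\to\infty$. As $K\downarrow v$, we have $q_0\to e^{-d}$ and
$$\frac{\mathrm dq_0}{\mathrm dq}=\frac{q_0(1-q_0)}{q-q_0}\log\frac{q(1-q_0)}{q_0(1-q)}\to+\infty,$$
so $c'(K)\to-\infty$. Thus $c$ has a minimizer $K^*>v$. Write $q^*,q_0^*,c^*$ for the values there.

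Set
$$\sigma^*=\log\frac{q^*(1-q_0^*)}{q_0^*(1-q^*)}>0,\qquad\kappa=q^*\sigma^*.$$
The identity $\mathrm{kl}(q^*\|q_0^*)=q^*\sigma^*-\log(1+q_0^*(e^{\sigma^*}-1))$ gives $\beta=q_0^*(e^{\sigma^*}-1)>0$. Hence $\kappa>d$.

For any $K>v$, apply (1) to the Bernoulli laws with parameters $q$ and $q_0$, taking $g(\omega)=\omega\kappa K/v$. This gives $q_0(e^{\kappa K/v}-1)\ge\beta$. Therefore
$$c(K)\ge\hat c(K):=C(K,\kappa K/v)/K,$$
with equality at $K^*$. It follows that $\hat c'(K^*)=c'(K^*)=0$.

Let $c_2=-\partial_\sigma C(K^*,\sigma^*)>0$ and $c_1=c^*+c_2\kappa/v$. The function $L$ of Lemma 5 then satisfies
$$\partial_\sigma L(K^*,\sigma^*)=0,\qquad L(K,\kappa K/v)=K(\hat c(K)-c^*).$$
Since $\sigma^*=\kappa K^*/v$, both $L$ and its gradient vanish at $(K^*,\sigma^*)$. Lemma 5 gives (11). ∎

The next lemma shows that fast detection under $f_1$ forces $\bar\lambda$ to have a large mean under every density near $f_1$.

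**Lemma 7.** Suppose that $u(w^*)\le e^{-h}$ and $m(w^*)\le h/v$ for some state $w^*$. Let $0<d<v$, and take $c^*$ from Lemma 6. Then $E_Q\bar\lambda\ge c^*$ for every density $Q$ with $D(f_1\|Q)\le d$.

*Proof.* Take $\kappa$ and $\beta$ from Lemma 6, and put $z(w)=e^{-\kappa m(w)}\in[0,1]$. By (1) and (6),
$$E_Q\,z(F(w,x))\ge e^{\kappa-d}z(w)=(1+\beta)z(w)\qquad(w<b).\tag{12}$$
This is trivial when $m(w)=\infty$.

Let $z_j=\sup_{w\in I_j}z(w)$ for $j<J$, and let $z_J=1$. By (12), $z_j\le1/(1+\beta)<1$ for $j<J$. By hypothesis, $z_0\ge e^{-\kappa h/v}$.

Let $\varphi$ be the least concave majorant on $[y_0,1]$ of the points $(y_j,z_j)$. It is piecewise linear. Its knots are among these points and include the first and the last. Its final slope is positive, so it is strictly increasing. Also $z(w)\le\varphi(\hat u(w))$ for every state $w$.

Put $B_j=E_QG_j$. For $w\in I_j$, (12) and Jensen's inequality give
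$$(1+\beta)z(w)\le E_Q\,\varphi\big(\hat u(F(w,x))\big)\le E_Q\,\varphi(G_j)\le\varphi(B_j).$$
Taking the supremum over $w\in I_j$,
$$(1+\beta)z_j\le\varphi(B_j).\tag{13}$$

Let $i<l$ index consecutive knots, and put $K=\log(y_l/y_i)$ and $\sigma=\log(z_l/z_i)$. By concavity, $\varphi$ lies on or below the line through these two knots on all of $[y_0,1]$. So (13) with $j=i$ yields
$$B_i\ge y_i\Big(1+\beta\,\frac{e^K-1}{e^\sigma-1}\Big).$$
Since $B_j\ge B_i$ for $j\ge i$,
$$\sum_{j=i}^{l-1}B_j\Big(\frac1{y_j}-\frac1{y_{j+1}}\Big)\ge B_i\Big(\frac1{y_i}-\frac1{y_l}\Big)\ge C(K,\sigma).$$

Now sum over all pairs of consecutive knots. The values $K$ add up to $h$, and the values $\sigma$ add up to $-\log z_0\le\kappa h/v$. By (8) and (11), $hE_Q\bar\lambda\ge c^*h$. ∎

We can now state the main result.

**Theorem 1.** Let a monotone recursion have $\mathrm{ARL}\ge h^2e^h$ with $h>1$. Let $\tilde f_1$ be its implied model with weight $s\in[0,1]$. For every $f_1$ with $D_{10}<\infty$ and every $v>0$,
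$$\mathrm{CADD}(f_1)\le\frac{h-1}v\quad\Longrightarrow\quad D_{10}-\tilde D_{11}\ge\psi(s,v)-\frac2h.\tag{14}$$
In particular:

1. For each $v$, one model satisfies $D_{10}-\tilde D_{11}\ge\Psi(v)-2/h$ at every $f_1$ with $\mathrm{CADD}(f_1)\le(h-1)/v$.
2. The model with $s=1/2$ satisfies
$$v-\log(2+2v)\le D_{10}-\tilde D_{11}+\frac2h,\qquad v=\frac{h-1}{\mathrm{CADD}(f_1)},$$
simultaneously for all $f_1$ with finite delay.

If the ARL hypothesis is replaced by the PFA hypothesis of Lemma 3, then (14) holds with $\mathrm{ADD}+1$ in place of CADD and $1/h+|\log(1-p_0)|$ in place of $2/h$.

*Proof.* The cases $s=0$ and $s=1$ are trivial, since $\psi(0,v)=0$ and $\psi(1,v)=-\infty$. Let $0<s<1$ and $\ell=1-s+s\bar\lambda$. Under the ARL hypothesis $|\log\zeta|\le1/h$. So by (10), in both settings it suffices to show that $E_{f_1}\log\ell\ge\psi(s,v)$.

The function $\ell$ is bounded above and away from zero. Let $Q$ be the density proportional to $f_1/\ell$. Then $E_Q\ell=1/E_{f_1}(1/\ell)$, and hence
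$$E_{f_1}\log\ell=D(f_1\|Q)+\log(1-s+sE_Q\bar\lambda).\tag{15}$$

Take any $d>D(f_1\|Q)$. If $d\ge v$, then by (5),
$$d+\log(1-s+sE_Q\bar\lambda)\ge v+\log(1-s)\ge\psi(s,v).$$
If $d<v$, Lemma 2 or Lemma 3 supplies the state required by Lemma 7. Therefore
$$\begin{aligned}d+\log(1-s+sE_Q\bar\lambda)&\ge\mathrm{kl}(v/K^*\|q_0^*)+\log(1-s+sc^*)\\&\ge\psi_{K^*}(s,v)\ge\psi(s,v).\end{aligned}$$
The second inequality is (1) for Bernoulli laws, with $g(\omega)=\log(1-s+sa_{K^*}e^{\omega K^*})$.

Letting $d\downarrow D(f_1\|Q)$ and using (15) proves (14). Statements 1 and 2 follow from (4) and Lemma 1(b). ∎

**Corollary 1.** For every family $\mathcal F$ and every $0<v<v(\mathcal F)$, we have $\Psi(v)\le R(\mathcal F)$. Consequently, if $R=R(\mathcal F)$ is finite:

(a) $v(\mathcal F)$ is finite, and $v(\mathcal F)-\log(2+2v(\mathcal F))\le R$.

(b) $v(\mathcal F)\le R+\log R+o(1)$ as $R\to\infty$, uniformly over $f_0$ and $\mathcal F$.

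(c) If $R=0$, in particular if $f_0$ is a mixture of members of $\mathcal F$, then $v(\mathcal F)\le v_*$.

*Proof.* Choose an achievable rate $v'>v$, and define $h$ by $h^2e^h=\gamma$. For large $\gamma$ we have $(\log\gamma)/v'\le(h-1)/v$. Theorem 1 gives $R(\mathcal F)\ge\Psi(v)-2/h$, and $h$ can be taken arbitrarily large. The remaining claims follow from Lemma 1 and (3). ∎

### B. Tightness

The extremal detectors work like ratchets. Each sample names a lattice, and the state drops to the nearest point of that lattice below it. Some samples then lift the state by one period. Before the change the lattices are randomly shifted, and the drops offset the lifts. After the change the same lattice keeps appearing, and the drops stop.

**Lemma 8.** Let a monotone recursion on $[0,\infty)$ start at $0$ and satisfy $E_{f_0}e^{F(w,x)}\le1+e^w$ for all $w$. Then $\mathrm{ARL}\ge e^b-1$ and $\mathrm{CADD}(f_1)=\mathbb E_1\tau$.

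*Proof.* Under $\mathbf P_\infty$, the process $e^{W_n}-n$ is a supermartingale. So $e^b\mathbf P_\infty(\tau\le n)\le1+\mathbb E_\infty\min(\tau,n)$. If the ARL is finite, letting $n\to\infty$ gives the first claim. The second holds because $0$ is the lowest state. ∎

**Theorem 2.** For every $v>0$ and $\epsilon>0$, there are a finite alphabet, a distribution $f_0$, a finite family $\mathcal F$ and a number $v'>v$ with the following properties. First,
$$R(\mathcal F)\le\Psi(v)+\epsilon.$$
Second, one monotone recursion satisfies, as its threshold $b\to\infty$,
$$\mathrm{ARL}\ge e^b-1,\qquad\max_{f_1\in\mathcal F}\mathrm{CADD}(f_1)\le\frac b{v'}+O(1).$$
Hence $\Psi(v)$ cannot be replaced by a larger number in statement 1 of Theorem 1 or in Corollary 1.

*Proof.* Sion's minimax theorem [17] allows the maximum and infimum of a continuous concave-convex function on convex sets to be exchanged when the maximization is over a compact set. Apply it to $s\in[0,1]$ and finitely supported distributions on $K$. This gives $K_1,\dots,K_r\ge v$ and positive probability weights $p_i$ with
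$$\max_s\sum_ip_i\psi_{K_i}(s,v)<\Psi(v)+\epsilon/2.$$
By continuity, the inequality persists if $v$ and all the $K_i$ on its left side are multiplied by a common factor slightly above one. Call the new values $v'$ and $K_i$.

For $\omega\in\{0,1\}$, put
$$P(i,1)=p_i\frac{v'}{K_i},\qquad P(i,0)=p_i\Big(1-\frac{v'}{K_i}\Big),\qquad\mu(i,\omega)=a_{K_i}e^{\omega K_i}.$$
Let $s\in[0,1]$ maximize $E_P\log(1-s+s\mu)$, and put $\ell=1-s+s\mu$. The first-order conditions in the directions of $0$ and $1$, together with the preceding bound, give
$$E_P(1/\ell)\le1,\qquad E_P(\mu/\ell)\le1,\qquad E_P\log\ell\le\Psi(v)+\epsilon/2.\tag{16}$$

Choose an integer $M\ge2\max_iK_i/\epsilon$. The alphabet consists of the triples $(i,j,\omega)$ with $0\le j<M$, and a reset symbol. Define
$$f_0(i,j,\omega)=\frac{e^{-\epsilon/2}P(i,\omega)}{M\,\ell(i,\omega)}.$$
By (16) these masses sum to less than one. Give the remainder to the reset symbol.

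The family has one member for each pair $(i,j)$. That member emits $(i,j,1)$ with probability $v'/K_i$, and $(i,j,0)$ otherwise. The mixture $\bar f$ with weights $p_i/M$ satisfies $D(\bar f\|f_0)=\epsilon/2+E_P\log\ell$. So (3) and (16) give $R(\mathcal F)\le\Psi(v)+\epsilon$.

The recursion starts at $0$. The reset symbol sends every state to $0$, and
$$F(w,(i,j,\omega))=\max\Big\{0,\ K_i\Big(\Big\lfloor\frac w{K_i}-\frac jM\Big\rfloor+\frac jM+\omega\Big)\Big\}.$$
The rounding lowers $w$ by $K_i$ times the fractional part of $w/K_i-j/M$. As $j$ varies, exactly one of these fractional parts lies in each interval $[l/M,(l+1)/M)$. The rounding therefore multiplies $e^w$, on average over $j$, by at most
$$\frac1M\sum_{l=0}^{M-1}e^{-K_il/M}\le e^{K_i/M}a_{K_i}\le e^{\epsilon/2}a_{K_i}.$$
Thus $E_{f_0}e^{F(w,x)}\le1+e^wE_P(\mu/\ell)\le1+e^w$, and Lemma 8 applies.

Under the member $(i,j)$, consider the recursion without the maximum with $0$. It is a lower bound for $W_n$. It loses less than $K_i$ to rounding at the first step and nothing afterwards. Hence $W_n\ge K_i(\omega_1+\dots+\omega_n-1)$, and $\mathbb E_1\tau\le(b+2K_i)/v'$.

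For the last claim, take $e^b=h^2e^h+1$. When $h$ is large, every member of $\mathcal F$ has delay at most $(h-1)/v$, while $R(\mathcal F)\le\Psi(v)+\epsilon$. ∎

By Lemma 1(c), Theorem 2 also shows that Corollary 1(b) is sharp up to its $o(1)$ term. The constant in Corollary 1(c) is sharp in a familiar problem: detecting a carrier of unknown phase from phase measurements.

**Theorem 3.** Let $f_0$ be uniform on $[0,1)$. After the change, let $x_n=\phi+\xi_n\pmod 1$, where $\phi\in[0,1)$ is unknown. The $\xi_n$ are i.i.d., with a density on $[-1/2,1/2)$ for which $D_{10}<\infty$. This family satisfies $R(\mathcal F)=0$ and $v(\mathcal F)\le v_*$. Moreover, $v(\mathcal F)\to v_*$ along any sequence of such noise distributions for which $\xi_1\to0$ in probability.

*Proof.* The uniform mixture over $\phi$ is $f_0$. The first two claims follow from (3) and Corollary 1(c).

For the last claim, take $K=K_\circ$ and a small $\epsilon>0$. Define $q\in(0,1)$ by
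$$e^{\epsilon K}a_K\big(1+q(e^K-1)\big)=1.$$
Then $qK\to v_*$ as $\epsilon\to0$. With independent Bernoulli$(q)$ seeds $\omega_n$, let $W_0=0$ and
$$W_n=\max\big\{0,\ K\big(\lfloor W_{n-1}/K-x_n+\epsilon\rfloor+x_n+\omega_n\big)\big\}.$$
Under $f_0$, the second argument equals $W_{n-1}+K(\epsilon-U_n+\omega_n)$, where $U_n$ is uniform on $[0,1)$ and independent of the past and of $\omega_n$. By the choice of $q$, Lemma 8 applies.

The recursion is unchanged when an integer is added to $x_n$, so after the change we may take $x_n=\phi+\xi_n$. Without the maximum with $0$, the state is $K(N_n+\phi+\xi_n)$, where $N_n$ is an integer and
$$N_n-N_{n-1}=\omega_n+\lfloor\xi_{n-1}-\xi_n+\epsilon\rfloor\qquad(n\ge2).$$
The floor is at least $-1$. It is nonnegative when both $|\xi_{n-1}|$ and $|\xi_n|$ are at most $\epsilon/2$. The first rounding and the difference $\xi_n-\xi_1$ each cost at most one period. Therefore
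$$W_n\ge K\sum_{t=1}^n\big(\omega_t-2\cdot\mathbf 1\{|\xi_t|>\epsilon/2\}\big)-2K.$$
Whenever the denominator below is positive, Wald's identity gives, for every $\phi$,
$$\mathbb E_1\tau\le\frac{b+3K}{K\big(q-2\mathbf P(|\xi_1|>\epsilon/2)\big)}.$$
Let the noise tend to zero, and then let $\epsilon\to0$. ∎

## V. Numerical Results and Examples

The values in this section are evaluations of the formulas above; no simulation is involved. The maximum of $\chi$ occurs at $K_\circ\approx1.86$, which gives $v_*\approx0.4125$ and $1/v_*\approx2.424$. In Theorem 3, $D_{10}$ grows without bound as the noise vanishes. Yet the best coefficient of $\log\gamma$ in the delay of a monotone recursion tends to $1/v_*$.

**Correlation changes of unknown sign.** The experiments in [6] use a standard Gaussian pair whose correlation changes from $0$ to $\rho$. Consider $p$ independent pairs, each of which acquires correlation $+\rho$ or $-\rho$, with the signs unknown. Then $D_{10}=-(p/2)\log(1-\rho^2)$, and a bank of $2^p$ CUSUM procedures attains this rate.

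For one pair, $\int f_\rho f_{\rho'}/f_0=1/(1-\rho\rho')$. Apply (3) with uniformly random signs, and use $D(\bar f\|f_0)\le\log\int\bar f^2/f_0$. This gives $R(\mathcal F)\le-p\log(1-\rho^4)$. By Corollary 1(a),
$$\liminf_{p\to\infty}\frac{D_{10}}{v(\mathcal F)}\ge\frac{\log(1-\rho^2)}{2\log(1-\rho^4)}.$$

| $\rho$ | $D_{10}/p$ | Upper bound on $R(\mathcal F)/p$ | Delay ratio for large $p$, at least |
|---|---|---|---|
| 0.3 | 0.0472 | 0.0082 | 5.7 |
| 0.4 | 0.0872 | 0.0260 | 3.3 |
| 0.5 | 0.1438 | 0.0646 | 2.2 |

**Weak changes.** When $D_{10}$ is small, Corollary 1 should be applied to blocks. Merge the alarm states into one absorbing top state, and compose the recursion $N$ times. The result is a monotone recursion on blocks of $N$ samples, with stopping time $\lceil\tau/N\rceil$. Hence $v(\mathcal F^N)\ge Nv(\mathcal F)$, where $\mathcal F^N$ is the family of block densities.

In the correlation example,
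$$R(\mathcal F^N)\le p\log\frac{(1-\rho^2)^{-N}+(1+\rho^2)^{-N}}2.$$
Fix $p$, take $N=\lceil1/(\rho^2\sqrt p)\rceil$, and let $\rho\to0$. The right side tends to $p\log\cosh(p^{-1/2})\le1/2$. Since $2.5-\log7>1/2$, Corollary 1(a) gives $Nv(\mathcal F)\le2.5$. Thus $D_{10}/v(\mathcal F)\ge\sqrt p/5$ for all sufficiently small $\rho$.

**Role of the assumptions.** Neither monotonicity nor time invariance can be dropped. Let $f_0$ be uniform on $\{0,\dots,M-1\}$ with $M$ large, and suppose that the samples stick at an unknown letter after the change. Then $R(\mathcal F)=0$.

A non-monotone scalar recursion can store the last letter and its run length, and so attains rate $\log M$. A time-varying monotone recursion can use the maps
$$F_n(w,j)=\max\Big\{0,\ M\Big\lfloor\frac{w-(n-1)v-j}M\Big\rfloor+j+nv\Big\},\qquad v=\log M-1.$$
As in Theorem 2, these satisfy $E_{f_0}e^{F_n(w,x)}\le1+e^w$. After the change they gain $v$ per sample, apart from one loss of at most $M$. They therefore attain rate $\log M-1$.

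## VI. Conclusions

For i.i.d. samples, a mismatch penalty of the kind found by Wu and Yang applies to every time-invariant monotone scalar recursion with one upper threshold. Under an ARL constraint, guaranteeing a rate above $v$ requires $R(\mathcal F)\ge\Psi(v)$, and no larger function than $\Psi$ has this property. The largest possible gain over the best mismatched model is $v_*$ nats per sample when $R=0$, and $\log R+o(1)$ when $R$ is large.

This sharpness is over all families. For a particular family, such as the Gaussian example, the bound need not be attained. We do not claim sharpness of the PFA version at fixed $p_0$. Two-sided stopping boundaries and dependent samples are outside the scope of the theorems.

## References

[1] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[2] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, 1963.

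[3] S. W. Roberts, "A comparison of some control chart procedures," *Technometrics*, vol. 8, 1966.

[4] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[5] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, vol. 13, 1985.

[6] J. Wu and J. Yang, "Quickest change detection with mismatched post-change models," arXiv:1601.06868, 2016.

[7] J. Unnikrishnan, V. V. Veeravalli, and S. P. Meyn, "Minimax robust quickest change detection," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] T. L. Molloy and J. J. Ford, "Misspecified and asymptotically minimax robust quickest change detection," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[9] A. Cooper and S. Meyn, "Quickest change detection using mismatched CUSUM," arXiv:2409.07948, revised 2026.

[10] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

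[11] L. Xie, G. V. Moustakides, and Y. Xie, "Window-limited CUSUM for sequential change detection," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[12] M. S. Srivastava and Y. Wu, "Comparison of EWMA, CUSUM and Shiryayev-Roberts procedures for detecting a shift in the mean," *Ann. Statist.*, vol. 21, 1993.

[13] M. Pollak and A. G. Tartakovsky, "Asymptotic exponentiality of the distribution of first exit times for a class of Markov processes with applications to quickest change detection," *Theory Probab. Appl.*, vol. 53, 2009.

[14] R. Meka and D. Zuckerman, "Pseudorandom generators for polynomial threshold functions," *SIAM J. Comput.*, vol. 42, 2013.

[15] L. E. Dubins and L. J. Savage, *How to Gamble If You Must*. McGraw-Hill, 1965.

[16] P. Reimann, "Brownian motors: noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[17] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.
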